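# CONVEX POTENTIALS AND THE ACCURACY THRESHOLD IN THE NONLINEAR INEXACT UZAWA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric saddle point problems, the inexact Uzawa algorithm converges with every properly scaled symmetric linear inner solver, however inaccurate. The known results for nonlinear inner solvers require an accuracy threshold or a shortened multiplier step. We show that neither is needed if the inner solver is the gradient of a convex function and both solvers are properly scaled. The convergence factor is then at most $\max\{\gamma,1-(1-\delta)/32\}$, where $\gamma$ is the factor of the exact algorithm and $\delta<1$ is the relative inner error. We also prove a converse for homogeneous Lipschitz solvers. Suppose that such a solver, with a fixed relaxation, gives convergence whenever it is applied componentwise to a properly scaled problem whose leading block is bounded by copies of a reference operator. Then it is the gradient of a convex function. Applications to conjugate gradient inner iterations and to thresholded multilevel solvers for the Stokes problem are given.

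**Key words.** saddle point problems, inexact Uzawa algorithm, nonlinear preconditioners, convex potentials

**AMS subject classifications.** 65F10, 65N22, 90C25

## 1. Introduction.

This paper concerns the gap between the linear and the nonlinear theory of the inexact Uzawa algorithm. Let $H_1$ and $H_2$ be finite dimensional real Hilbert spaces, with inner products $(\cdot,\cdot)$ and norms $|\cdot|$. For a symmetric positive definite (SPD) operator $L$ we write $\|v\|_L=(Lv,v)^{1/2}$. Inequalities between operators refer to their quadratic forms. We seek $X\in H_1$ and $Y\in H_2$ with

$$AX+B^TY=F,\qquad BX=G, \tag{1.1}$$

where $A$ is SPD and $B:H_1\to H_2$ is onto. The Schur complement is $\Sigma=BA^{-1}B^T$. We assume that an SPD preconditioner $Q_B$ is given such that, for some $\gamma\in[0,1)$,

$$(1-\gamma)Q_B\le\Sigma\le Q_B. \tag{1.2}$$

The preconditioned Uzawa algorithm [1], [6] then reduces the error by the factor $\gamma$ per step. Its inexact version uses an inner solver $\Psi:H_1\to H_1$ in place of $A^{-1}$. The quality of $\Psi$ is usually measured by a number $\delta<1$ such that

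$$\|\Psi(r)-A^{-1}r\|_A\le\delta\|r\|_{A^{-1}}\quad\text{for all } r\in H_1. \tag{1.3}$$

Bramble, Pasciak and Vassilev [3] proved two theorems about this method. If $\Psi=Q_A^{-1}$ with $Q_A$ symmetric and $Q_A\ge A$, it converges for every $\delta<1$, with a factor of at most $1-\frac12(1-\gamma)(1-\delta)$. If $\Psi$ is nonlinear, it converges for $\delta<(1-\gamma)/(3-\gamma)$. The second condition was later relaxed to $\delta<1/3$; see [2], [5], [8]. Larger errors can be admitted if the multiplier step is shortened by a factor of order $1-\delta$ [2], [10], but this slows the outer iteration accordingly. Variants with adaptive parameters and for nonlinear problems are studied in [8], [9], [10]. To our knowledge, it has not been determined which nonlinear solvers share the freedom from a threshold that symmetric linear ones enjoy.

We show that the relevant property is the existence of a convex potential. A properly scaled symmetric preconditioner is the gradient of a quadratic function $\Phi$ such that both $\Phi$ and $\frac12\|\cdot\|_{A^{-1}}^2-\Phi$ are convex. Theorem 1 drops the requirement that $\Phi$ be quadratic. The unmodified algorithm then converges for every $\delta<1$, with a factor of at most

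$$\max\{\gamma,\;1-(1-\delta)/32\}.$$

Thus the product of $1-\gamma$ and $1-\delta$ is replaced, up to a constant, by their minimum. Theorem 2 gives convergence when $A$ and $Q_B^{-1}$ are also replaced by suitably scaled gradients of convex functions.

Theorem 3 is the converse. The linear theorem of [3] is universal in the sense that one solver serves every $A\le Q_A$, and continues to do so when it is applied to several components. We prove that a homogeneous Lipschitz solver has this property, after a fixed relaxation, if and only if it is the gradient of a convex function. For every other such solver we construct exponentially growing iterations. The converse concerns this whole class of problems. A solver without a convex potential may still succeed on a particular problem, as it does when $\delta<1/3$.

Several tools come from elsewhere. Inequality (3.5) below is of Zames–Falb type [18], in the weighted form of Lessard, Recht and Packard [11]. Gradients of convex functions were used as nonlinear preconditioners for unconstrained minimization in [12], and energies resembling ours appear in [13]. The divergence proofs are guided by the instability of mechanical systems under circulatory forces [19]. Periodic orbits and circulant structure were used for counterexamples to the heavy ball method in [7].

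Section 2 defines the algorithm and the class of solvers. Section 3 contains the convergence theory and Section 4 the converse. Conjugate gradient inner iterations are treated in Section 5 and a Stokes problem in Section 6.

## 2. The algorithm and conservative inner solvers.

We study the nonlinear algorithm of [3] without modification.

**Algorithm 2.1.** *Given $X_0\in H_1$ and $Y_0\in H_2$, compute for $k=0,1,\dots$*

$$r_k=F-AX_k-B^TY_k,\qquad X_{k+1}=X_k+\Psi(r_k),\qquad Y_{k+1}=Y_k+Q_B^{-1}(BX_{k+1}-G).$$

**Definition 2.1.** A map $\Psi$ with $\Psi(0)=0$ is *conservative for $A$* if $\Psi=\nabla\Phi$ for a $C^1$ function $\Phi$ such that $\Phi$ and $\frac12\|\cdot\|_{A^{-1}}^2-\Phi$ are convex. We normalize the potential by $\Phi(0)=0$.

Such a map is also conservative for every smaller SPD operator. We measure its accuracy by

$$\Phi(r)\ge\tfrac12(1-\delta)\|r\|_{A^{-1}}^2\quad\text{for all } r. \tag{2.1}$$

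Integration along the segment from $0$ to $r$ shows that (1.3) implies (2.1).

*Remark 2.1.* The following solvers are conservative for $A$.

(i) Let $Q_A\ge A$ and let $j\ge0$ be a closed convex function with $j(0)=0$. Take for $\Psi(r)$ the minimizer of $\frac12\|d\|_{Q_A}^2-(r,d)+j(d)$. The potential is minus the minimum value, and its properties follow from Moreau's theory [14]. The case $j=0$ is the linear one. Other choices bound the corrections or make them sparse.

(ii) Let $D:\mathbb R^n\to H_1$ be linear with $DD^T\le A^{-1}$, and let $\psi$ be conservative for the identity on $\mathbb R^n$. Take $\Psi(r)=D\psi(D^Tr)$. For example, $\psi$ may apply to each coordinate a nondecreasing 1-Lipschitz function vanishing at zero.

A conservative map satisfies the following standard inequality for convex functions with Lipschitz gradient [15, Theorem 2.1.5]:

$$\Phi(r)-\Phi(\tilde r)\le(\Psi(r),r-\tilde r)-\tfrac12\|\Psi(r)-\Psi(\tilde r)\|_A^2. \tag{2.2}$$

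We restate it in terms of the residual that the inner solver leaves behind.

**Lemma 2.1.** *Let $\Psi$ be conservative for $A$ and satisfy (2.1) with $0<\delta<1$. Set $w(r)=r-A\Psi(r)$ and $V(r)=\Phi(r)-\frac12\|\Psi(r)\|_A^2$. Then*

$$V(r)-V(\tilde r)\le(\Psi(r),w(r)-w(\tilde r)), \tag{2.3}$$

$$V(r)\ge\frac{1-\delta}{2\delta}\|w(r)\|_{A^{-1}}^2, \tag{2.4}$$

*and $\|w(r)\|_{A^{-1}}\le\|r\|_{A^{-1}}$.*

*Proof.* Replacing $\Psi$ by $A^{1/2}\Psi(A^{1/2}\,\cdot)$, we may assume $A=I$. Expanding the square in (2.2) gives (2.3).

The function $h=\frac12|\cdot|^2-\Phi$ is convex, has gradient $w=w(r)$ at $r$, and satisfies $h\le\frac\delta2|\cdot|^2$. Hence

$$\frac{|w|^2}{2\delta}\ge h(w/\delta)\ge h(r)+(w,w/\delta-r).$$

Since $V(r)=(w,r)-h(r)-\frac12|w|^2$, this is (2.4).

Finally, (2.3) with $\tilde r=0$ gives $(\Psi(r),w)\ge V(r)\ge0$. Therefore $|r|=|\Psi(r)+w|\ge|w|$. ∎

## 3. Analysis for conservative inner solvers.

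The first result of this section gives the rate of convergence of Algorithm 2.1.

**Theorem 1.** *Assume (1.2). Let $\Psi$ be conservative for $A$ and satisfy (1.3), or only (2.1), with $0<\delta<1$. Let $\rho\in[\gamma,1)$ satisfy*

$$32\,\delta(1-\rho)\le(1-\delta)\rho^3. \tag{3.1}$$

*Then for every initial iterate and all $k\ge0$,*

$$\|X_{k+1}-X\|_A+\|Y_k-Y\|_\Sigma\le\frac{9\rho^k}{\sqrt{\rho(1-\rho)}}\big(\|X_0-X\|_A+\|Y_0-Y\|_\Sigma\big). \tag{3.2}$$

*In particular, one may take $\rho=\max\{\gamma,1-(1-\delta)/32\}$.*

*Remark 3.1.* If $1-\delta\ge32(1-\gamma)$, the factor is that of the exact algorithm. Thus a poorer preconditioner $Q_B$ permits a less accurate inner solver.

*Remark 3.2.* Only the constant 32 can be improved in the last expression for $\rho$. The solver $\Psi=A^{-1}$ gives the factor $\gamma$ when (1.2) is sharp. The solver $\Psi=(1-\delta)A^{-1}$ gives the factor $\delta$ for errors in the kernel of $B$. For linear solvers, sharper eigenvalue estimates are available [16].

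*Proof of Theorem 1.* After the change of variables $X\mapsto A^{1/2}X$ we may assume $A=I$. The nonzero eigenvalues of $S=B^TQ_B^{-1}B$ are those of $Q_B^{-1}\Sigma$, so they lie in $[1-\rho,1]$. Put

$$d_k=\Psi(r_k),\qquad w_k=r_k-d_k,\qquad V_k=V(r_k),\qquad x_k=X_{k+1}-X.$$

The algorithm gives

$$w_k=-x_k-B^T(Y_k-Y),\qquad x_{k+1}=x_k+d_{k+1},\qquad w_{k+1}=w_k-d_{k+1}-Sx_k. \tag{3.3}$$

By (2.4) and (3.1),

$$V_k\ge16(1-\rho)\rho^{-3}|w_k|^2. \tag{3.4}$$

Apply (2.3) with $r=r_{k+1}$, first for $\tilde r=r_k$ and then for $\tilde r=0$. Adding the results with weights $\rho^4$ and $1-\rho^4$ yields

$$V_{k+1}-\rho^4V_k\le(d_{k+1},w_{k+1}-\rho^4w_k). \tag{3.5}$$

We next add a quadratic form to $V_k$. Set

$$\eta=1-\rho^4,\qquad\beta=\eta/\rho,\qquad\nu=\beta+\eta.$$

Let $p$ be the affine function with $p(1-\rho)=1-\rho^3$ and $p(1)=1/\rho$. For real $x$ and $w$ define $P_0(x,w)=0$ and

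$$P_s(x,w)=\tfrac12p(s)x^2+\beta xw,\qquad 1-\rho\le s\le1.$$

We claim that, for $s=0$ and for $1-\rho\le s\le1$, the quantity

$$q_s=P_s(x+d,\,w-d-sx)-\rho^2P_s(x,w)+d(\eta w-d-sx)$$

satisfies

$$q_s\le\tfrac12\rho\nu^2w^2\quad\text{for all real } x,w,d. \tag{3.6}$$

For $s=0$ we have $q_0\le\eta^2w^2/4$, and $\eta^2\le\rho\nu^2$. On $[1-\rho,1]$ the quantity $q_s$ is affine in $s$ for fixed $x,w,d$, so only the endpoints need to be checked. With $e=d+sx$, $g=1-s$ and $p=p(s)$,

$$q_s=\tfrac p2(g^2-\rho^2)x^2+\big((p-\beta)g+s\big)xe+\big(\beta(g-\rho^2)-s\eta\big)xw-\big(1+\beta-\tfrac p2\big)e^2+\nu ew.$$

Since $1+\beta=\rho^{-1}+1-\rho^3$, this gives

$$q_{1-\rho}=-\Big(\frac1\rho+\frac{1-\rho^3}2\Big)e^2+\nu ew,\qquad q_1=-\frac{(e-\rho x)^2}{2\rho}+\nu(e-\rho x)w-(1-\rho^3)e^2.$$

Completing the square proves (3.6) in both cases.

Choose an orthonormal eigenbasis of $S$, with eigenvalues $s_j$, and denote coordinates by superscripts. Define

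$$E_k=V_k+\sum_jP_{s_j}(x_k^j,w_k^j).$$

From (3.3), (3.5) and (3.6),

$$E_{k+1}-\rho^2E_k\le-\rho^2(1-\rho^2)V_k+\tfrac12\rho\nu^2|w_k|^2.$$

The right side is nonpositive by (3.4), because

$$\tfrac12\rho\nu^2=\frac{(1-\rho)(1-\rho^2)(1+\rho)^3(1+\rho^2)^2}{2\rho}\le\frac{16(1-\rho)(1-\rho^2)}\rho.$$

Hence $E_k\le\rho^{2k}E_0$.

It remains to compare $E_k$ with the error. On $[1-\rho,1]$ we have $p\ge1-\rho^3$. Also $\eta\le\frac43(1-\rho^3)$ and $\eta\le4(1-\rho)$. Thus

$$P_s(x,w)\ge\frac p4x^2-\frac{\beta^2}pw^2\ge\frac{1-\rho}4x^2-\frac{16(1-\rho)}{3\rho^2}w^2.$$

By (3.3), the components of $x_k$ and $-w_k$ in $\ker S=\ker B$ agree. Together with (3.4), this gives

$$E_k\ge(1-\rho)\big(\tfrac14|x_k|^2+10|w_k|^2\big).$$

The left side of (3.2) equals $|x_k|+|x_k+w_k|$. By the Schwarz inequality, its square is at most

$$(2|x_k|+|w_k|)^2\le17E_k/(1-\rho).$$

Let $\epsilon_0$ denote the sum of the initial errors in (3.2). Then $|w_0|\le|r_0|\le\epsilon_0$ and $|x_0|\le2\epsilon_0$. Since $V_0\le\frac12|r_0|^2$ and $p,\beta\le1/\rho$, we obtain $E_0\le9\epsilon_0^2/(2\rho)$. This proves (3.2).

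For $\rho=1-(1-\delta)/32$, condition (3.1) reads $\delta\le\rho^3$, which follows from Bernoulli's inequality. The condition persists when $\rho$ is increased. ∎

For convergence alone, neither (2.1) nor the linearity of the other operators is needed. Let $J$ be a $C^2$ function on $H_1$ with $A_-\le\nabla^2J\le A$ everywhere, where $A_-$ is SPD. Let $(X,Y)$ be the unique solution of

$$\nabla J(X)+B^TY=F,\qquad BX=G.$$

**Theorem 2.** *Let $\Psi$ be conservative for $A$, and let $\Theta:H_2\to H_2$ be conservative for $BA_-^{-1}B^T$. Assume that each of them vanishes only at zero. Then the iteration*

$$X_{k+1}=X_k+\Psi\big(F-\nabla J(X_k)-B^TY_k\big),\qquad Y_{k+1}=Y_k+\Theta(BX_{k+1}-G)$$

*converges to $(X,Y)$ from every initial iterate.*

*Proof.* Let $r_k$ be the argument of $\Psi$. Put $d_k=\Psi(r_k)$ and $g_k=BX_k-G$, and let $\Gamma$ be the potential of $\Theta$. If $M_k$ is the mean of $\nabla^2J$ on the segment from $X_k$ to $X_{k+1}$, then

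$$r_{k+1}-r_k=-M_kd_k-B^T\Theta(g_{k+1}). \tag{3.7}$$

Since $M_k\le A$, inequality (2.2) gives

$$\Phi(r_{k+1})-\Phi(r_k)\le-\tfrac12\|d_k\|_{M_k}^2-\tfrac12\|d_{k+1}\|_{M_k}^2-(\Theta(g_{k+1}),Bd_{k+1}).$$

The scaling of $\Theta$ and the inequality $B^T(BA_-^{-1}B^T)^{-1}B\le A_-$ give

$$\Gamma(g_{k+2})-\Gamma(g_{k+1})\le(\Theta(g_{k+1}),Bd_{k+1})+\tfrac12\|d_{k+1}\|_{A_-}^2.$$

Hence the nonnegative quantity $\Phi(r_k)+\Gamma(g_{k+1})$ decreases by at least $\frac12\|d_k\|_{A_-}^2$ in step $k$, and $d_k\to0$.

The origin is the only minimizer of $\Phi$. For $|r|\ge\epsilon>0$, convexity therefore gives

$$|\Psi(r)|\ge\Phi(r)/|r|\ge\min_{|u|=\epsilon}\Phi(u)/\epsilon>0.$$

It follows that $r_k\to0$. Since $B^T$ is injective, (3.7) shows that $\Theta(g_k)\to0$, and so $g_k\to0$ by the same argument.

Finally, the errors solve a system of the form (1.1) with data $(-r_k,g_k)$ and a leading block between $A_-$ and $A$. Such systems have uniformly bounded inverses. ∎

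## 4. Necessity of a convex potential.

Let $A_0$ be an SPD operator on a finite dimensional space $H_0$. Throughout this section, $\Psi:H_0\to H_0$ is continuous, satisfies (1.3) for $A_0$ with some $\delta<1$, and is *homogeneous*:

$$\Psi(tr)=t\Psi(r)\quad\text{for all } t\in\mathbb R,\ r\in H_0.$$

Homogeneity means that the solver is unaffected by the units and the sign of its data. By (1.3), $(\Psi(r),r)>0$ for $r\ne0$.

Let $A_0^{(N)}$ and $\Psi^{(N)}$ denote the componentwise actions on $H_0^N$. A problem (1.1), together with a preconditioner $Q_B$, is *admissible* if $H_1=H_0^N$ for some $N$, $A\le A_0^{(N)}$ and $\Sigma\le Q_B$. We call $\Psi$ *universal* if there is a $\tau\in(0,1]$ such that Algorithm 2.1, with inner solver $\tau\Psi^{(N)}$, converges for all admissible problems and all initial iterates.

**Theorem 3.** *Under the assumptions of this section, a Lipschitz continuous $\Psi$ is universal if and only if it is the gradient of a convex function.*

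The necessity follows from a more precise statement. We say that the algorithm *diverges* if its error grows exponentially for some initial iterate.

**Theorem 4.** *Under the assumptions of this section, the following hold.*

(a) *Suppose that $\Psi$ is not a gradient. For every sufficiently small $\tau>0$, the algorithm with $\tau\Psi^{(N)}$ diverges on some admissible problem with $A=A_0^{(N)}$ and $\dim H_2=2$.*

(b) *Suppose that $\Psi$ is Lipschitz and is the gradient of a nonconvex function. For every $\tau\in(0,1]$, the algorithm with $\tau\Psi^{(N)}$ diverges on some admissible problem.*

*Remark 4.1.* On every admissible problem the inner solver satisfies (1.3) with some constant below one. Indeed, for $r\ne0$ and $d=\Psi^{(N)}(r)$,

$$\|r\|_{A^{-1}}^2-\|\tau d-A^{-1}r\|_A^2=2\tau(d,r)-\tau^2\|d\|_A^2\ge\tau\big(2(d,r)-\|d\|_{A_0^{(N)}}^2\big)>0,$$

and the assertion follows from homogeneity and compactness. The inner iteration by itself therefore converges in all of our examples.

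*Remark 4.2.* The potential of a homogeneous gradient is $\Phi(r)=\frac12(\Psi(r),r)$. If it is convex, then $\sqrt{2\Phi}$ is a norm. The solvers in Theorem 3 are thus duality maps of norms. Symmetric linear preconditioners correspond to norms that come from an inner product.

*Proof of Theorem 3.* Here and in the rest of the section we change variables so that $A_0=I$.

Let $\Psi$ be the gradient of a convex function, with Lipschitz constant $L$. For $\tau\le\min\{1,1/L\}$, the map $\tau\Psi^{(N)}$ is conservative for every SPD operator $A\le I$. Remark 4.1 and Theorem 1 give convergence.

Conversely, let $\tau'\le\tau$. The algorithm with relaxation $\tau'$ for $(A,B,Q_B)$ is equivalent, by rescaling the unknowns and data, to the algorithm with relaxation $\tau$ for $((\tau'/\tau)A,\,B,\,(\tau/\tau')Q_B)$. This replacement preserves admissibility. Theorem 4 therefore excludes every $\tau$ unless $\Psi$ has a convex potential. ∎

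We prove Theorem 4 by constructing waves that travel through the components. Fix an even integer $P$. A *loop* is a sequence $f:\mathbb Z\to H_0^n$ with $f(j+P)=-f(j)$. It is determined by its coefficients

$$\hat f(\theta)=\frac1{2P}\sum_{j=1}^{2P}f(j)e^{-i\theta j}$$

at the *frequencies*, that is, the odd multiples $\theta$ of $\pi/P$ in $(0,\pi)$. Since $\Psi$ is odd, $g=\Psi^{(n)}\circ f$ is also a loop. The complex inner product $\langle\cdot,\cdot\rangle$ is taken linear in its first argument.

**Lemma 4.1.** *Let $f\ne0$ be a loop and $\lambda>1$. Suppose that at each frequency there are Hermitian operators with $A_\theta>0$, $0\le S_\theta\le A_\theta\le\tau I$ and*

$$(\zeta-1)^2\hat f(\theta)+\big((\zeta-1)A_\theta+\zeta S_\theta\big)\hat g(\theta)=0,\qquad\zeta=\lambda e^{i\theta}. \tag{4.1}$$

*Then the algorithm with relaxation $\tau$ diverges on an admissible problem with $\dim H_2=2\sum_\theta\operatorname{rank}S_\theta$. If every $A_\theta$ equals $\tau I$, then $A=I$.*

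*Proof.* Let $\tilde A$ and $\tilde S$ be the real symmetric block circulant operators on $(H_0^n)^{2P}$ with symbols $A_\theta$ and $S_\theta$ at $\theta$, their complex conjugates at $-\theta$, and $\tau I$ and $0$ at the even multiples of $\pi/P$. Take

$$A=\tilde A/\tau,\qquad B=(\tilde S/\tau)^{1/2},\qquad H_2=\operatorname{range}\tilde S,\qquad Q_B=I,\qquad F=0,\qquad G=0.$$

This problem is admissible because $B^TB\le A\le I$.

For $k\in\mathbb Z$ put $r_k=\lambda^k(f(j+k))_{j=1}^{2P}$ and $d_k=\lambda^k(g(j+k))_{j=1}^{2P}$. Homogeneity gives $d_k=\Psi^{(2Pn)}(r_k)$, and (4.1) gives

$$r_{k+1}-2r_k+r_{k-1}=-\tilde A(d_k-d_{k-1})-\tilde Sd_k.$$

Define $X_k=\tau\sum_{l<k}d_l$ and $Y_k=\sum_{l\le k}BX_l$. The sequences $r_k$ and $-AX_k-B^TY_k$ have the same second differences and tend to zero as $k\to-\infty$. They are therefore equal. Hence $(X_k,Y_k)$ is generated by the algorithm, and $|r_k|=\lambda^k|r_0|$ with $r_0\neq0$. ∎

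Equation (4.1) will be solved by means of the following observation. If $\langle b,v\rangle$ is real and positive, then

$$S=bb^*/\langle b,v\rangle\quad\text{satisfies}\quad S\ge0,\qquad Sv=b,\qquad\|S\|=|b|^2/\langle b,v\rangle. \tag{4.2}$$

We also need two identities. Let $e(t)=\sum_{m\ge1}(u_me^{imt}+\bar u_me^{-imt})$ be a trigonometric polynomial with values in $H_0$. Let $v_m$ be the Fourier coefficients of $\Psi(e(t))$, and put $z_m=\langle u_m,v_m\rangle$. Then

$$\frac1{2\pi}\int_0^{2\pi}(\Psi(e),e)\,dt=2\sum_m\operatorname{Re}z_m,\qquad\frac1{2\pi}\int_0^{2\pi}(\Psi(e),e')\,dt=-2\sum_m m\operatorname{Im}z_m. \tag{4.3}$$

**Lemma 4.2.** *If $\Psi$ has zero circulation along every ellipse $a\cos t+b\sin t$, then $\Psi$ is a gradient.*

*Proof.* Suppose first that $\Psi$ is smooth away from zero. It is then Lipschitz, and $D\Psi(ta)=D\Psi(a)$ for $t\ne0$, $a\ne0$. Differentiating the circulation along $a\cos t+\epsilon b\sin t$ at $\epsilon=0$ gives

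$$\pi\big[(\Psi(a),b)-(D\Psi(a)b,a)\big]=0.$$

Hence $\Psi$ is the gradient of $\frac12(\Psi(r),r)$.

In general, the maps $M^T\Psi(M\,\cdot)$ with $M$ invertible are homogeneous and have zero circulation along the same ellipses. Average them against a smooth probability density supported near $M=I$. The averages are smooth away from zero, so they are gradients. They converge locally uniformly to $\Psi$ as the support shrinks. Thus $\Psi$ has zero circulation along all closed polygons. ∎

*Proof of Theorem 4(a).* By Lemma 4.2, some ellipse $e(t)=ue^{it}+\bar ue^{-it}$ has nonzero circulation. We orient it so that the circulation is negative. By (4.3), $0<\arg z_1<\pi/2$.

For small $\tau$, choose an even $P$ so that $\omega=\pi/P$ satisfies $\omega/\tau^{2/3}\to1$ as $\tau\to0$. We look for

$$f(j)=e(\omega j)+\phi(j),\qquad\lambda=e^{\kappa\omega},$$

where $\kappa\in[0,1]$ and $\phi$ is a loop with $\hat\phi(\omega)=0$. Given such a pair, define a loop $\phi^+$ by

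$$\hat\phi^+(\omega)=0,\qquad\hat\phi^+(\theta)=-\frac{\tau\hat g(\theta)}{\lambda e^{i\theta}-1}\quad(\theta\ne\omega). \tag{4.4}$$

We have $|\lambda e^{i\theta}-1|\ge2\theta/\pi$. The Schwarz inequality and Parseval's identity therefore give $\max|\phi^+|\le C_0\tau/\omega$ whenever $\max|\phi|\le1$, with $C_0$ independent of $\tau$. We restrict $\phi$ to the ball $\max|\phi|\le C_0\tau/\omega$, whose radius tends to zero.

With $\zeta=e^{(\kappa+i)\omega}$, put

$$b=-\zeta^{-1}\big[(\zeta-1)^2u+(\zeta-1)\tau\hat g(\omega)\big].$$

As $\tau\to0$ we have $\hat g(\omega)\to v_1$, and hence

$$\omega^{-2}\langle b,\hat g(\omega)\rangle\to(1-i\kappa)^2z_1,$$

uniformly in $\phi$ and $\kappa$. The limit lies in the open right half plane. Its argument is positive at $\kappa=0$ and negative at $\kappa=1$. Let $\kappa^+$ be the point of $[0,1]$ nearest to $\kappa+\arg\langle b,\hat g(\omega)\rangle$.

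For small $\tau$, Brouwer's theorem gives a fixed point of $(\phi,\kappa)\mapsto(\phi^+,\kappa^+)$. At this point $0<\kappa<1$, so $\langle b,\hat g(\omega)\rangle$ is real and positive. Define $S_\omega$ by (4.2) with $v=\hat g(\omega)$. It has rank one and norm $O(\omega^2)=o(\tau)$. Take $S_\theta=0$ for $\theta\ne\omega$, and $A_\theta=\tau I$ for all $\theta$. Then (4.1) holds at every frequency, and Lemma 4.1 applies. ∎

A gradient has no circulation, so part (b) must use the fact that the iteration proceeds in discrete steps. For a loop $f$ we write

$$z(\theta)=\langle\hat f(\theta),\hat g(\theta)\rangle.$$

When loops are joined as the components of a larger loop, both $z(\theta)$ and $|\hat f(\theta)|^2$ add. When $f$ is multiplied by $t$, both are multiplied by $t^2$.

**Lemma 4.3.** *For each $\tau\in(0,1]$ there is an $\epsilon>0$ with the following property. Suppose that a loop $f\ne0$, with any $n$ and $P$, satisfies*

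$$\theta\le\epsilon,\qquad2\theta\operatorname{Re}z(\theta)\le\operatorname{Im}z(\theta),\qquad\theta^3\big(|\hat f(\theta)|^2+|z(\theta)|\big)\le\epsilon\operatorname{Im}z(\theta) \tag{4.5}$$

*at each frequency where $\hat f(\theta)\ne0$. Then the algorithm with relaxation $\tau$ diverges on an admissible problem.*

*Proof.* Call a frequency active if $\hat f(\theta)\ne0$, and fix a unit vector $a\in H_0$. Joining the loop $ta\cos\theta j$ to $f$ adds $t^2(\Psi(a),a)/4$ to $z(\theta)$ and $t^2/4$ to $|\hat f(\theta)|^2$. It affects no other frequency. We may therefore assume that, at each active frequency,

$$\operatorname{Re}z=\frac{y}{2\theta},\qquad\theta^3|u|^2\le C\epsilon y,$$

where $y=\operatorname{Im}z>0$, $u=\hat f(\theta)$, and $C$ depends only on $\Psi$.

At an active frequency put $v=\hat g(\theta)$ and look for $A_\theta=S_\theta+\alpha I$. Equation (4.1) becomes $S_\theta v=b$, with

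$$b=\frac{\mu u-(1-\zeta^{-1})\alpha v}{2-\zeta^{-1}},\qquad\mu=-\frac{(\zeta-1)^2}\zeta.$$

The numbers $2-\zeta^{-1}$ and $1-\zeta^{-1}$ are linearly independent over $\mathbb R$. Hence there are unique real $\sigma$ and $\alpha$ such that

$$\mu z=(2-\zeta^{-1})\sigma+(1-\zeta^{-1})\alpha|v|^2.$$

With this choice, $\langle b,v\rangle=\sigma$.

Consider first $\lambda=1$. Then $\mu=4\sin^2(\theta/2)$ and

$$\sigma=\mu y\Big(\frac1{2\theta}-\tan\frac\theta2\Big),\qquad\sigma+\alpha|v|^2=\frac{\mu y}{\sin\theta}.$$

For small $\epsilon$, both $\sigma$ and $\alpha|v|^2$ lie between $\theta y/4$ and $\theta y$. From $y\le|u||v|$ we get $|b|\le2\theta^2|u|$. From $y/(2\theta)\le|u||v|$ we get $\alpha\le4\theta^3|u|^2/y$. With $S_\theta$ given by (4.2), it follows that

$$\|A_\theta\|\le20\,\theta^3|u|^2/y\le20C\epsilon.$$

We choose $\epsilon$ so that this bound is less than $\tau$.

At the inactive frequencies take $S_\theta=0$ and $A_\theta=\alpha_0I$ with $\alpha_0>0$ small. To satisfy (4.1) there, we add to $f$ a loop supported on these frequencies. It is a fixed point of the map (4.4), with $\alpha_0$ in place of $\tau$ and zero coefficients at all active frequencies. Since $P$ is fixed, Brouwer's theorem provides such a loop of size $O(\alpha_0)$, uniformly for $\lambda\ge1$.

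At the active frequencies, $\sigma$, $\alpha$ and $b$ depend continuously on $v$ and $\lambda$. The inequalities $\sigma>0$, $\alpha>0$ and $\|A_\theta\|<\tau$ therefore persist when $\alpha_0$ and $\lambda-1$ are small and positive. Lemma 4.1 completes the proof. ∎

*Proof of Theorem 4(b).* Let $\Psi=\nabla\Phi$ with $\Phi(r)=\frac12(\Psi(r),r)$. Since $\Phi$ is nonconvex and $\Psi$ is Lipschitz, there are $a,b\in H_0$ such that $\varphi(s)=\Phi(a+sb)$ has a negative second derivative at $s=0$. Since $\Phi\ge0$, it is not a quadratic form on the span of $a$ and $b$. In particular, $\Psi$ is not linear.

We construct three kinds of loops. The first trades a loss in $\operatorname{Im}z$ at one frequency for a larger gain at a lower one. The second makes $\operatorname{Re}z$ negative, and is the place where nonconvexity is essential. The third produces a small gain by sampling. Constants below depend only on $\Psi$.

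*Step 1.* If $\Psi(a'\cos t+b'\sin t)$ contained only first harmonics for all $a'$ and $b'$, it would equal $\Psi(a')\cos t+\Psi(b')\sin t$, and $\Psi$ would be linear. So for some ellipse there is an odd $m\ge3$ with $v_m\ne0$.

Add to this ellipse an $m$th harmonic whose coefficient is a small positive multiple of $-iv_m$. The resulting curve $e$ has $\operatorname{Im}z_m<0$. Its circulation vanishes, so (4.3) gives $\operatorname{Im}z_1=-m\operatorname{Im}z_m$. After scaling $e$, we have $\operatorname{Im}z_1>1$ and $\operatorname{Im}z_m>-2/5$.

Let $P_0$ be a large even integer, let $L\ge1$, and put

$$\omega=\pi/P_0,\qquad P=m^LP_0,\qquad\theta_l=\omega m^{-l}\quad(0\le l\le L).$$

Each $\theta_l$ is a frequency. For $1\le l\le L$, the loop $f_l(j)=e(\theta_lj)$ has nonzero coefficients only at $\theta_l$ and $\theta_{l-1}$. The discrete coefficients of $\Psi\circ f_l$ there are Riemann sums, with step at most $\omega$, for the continuous ones. Hence, for small $\omega$, the loop $f_l$ satisfies

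$$\operatorname{Im}z(\theta_l)\ge1,\qquad\operatorname{Im}z(\theta_{l-1})\ge-\tfrac25. \tag{4.6}$$

*Step 2.* For $\cos s\ne0$, homogeneity gives

$$(\Psi(a\cos s+hb\cos t),b)=\cos s\;\varphi'(h\cos t/\cos s).$$

By dominated convergence, the mean of $(\Psi(a\cos s+hb\cos t),b\cos t)$ over $s$ and $t$ equals $\frac h2\varphi''(0)+o(h)$. Fix $h>0$ for which this mean is negative, and put

$$f_-(j)=a\cos\theta_Lj+hb\cos\omega j.$$

This loop is even in $j$, so all its numbers $z(\theta)$ are real.

As $\omega\to0$ and $L\to\infty$, the points $(\theta_Lj,\omega j)$, $1\le j\le2P$, become equidistributed on the torus. Indeed, for fixed integers $(k_1,k_2)\ne0$ we eventually have $0<|k_1\theta_L+k_2\omega|<2\pi$, so the corresponding exponential sum vanishes. Consequently, for small $\omega$ and large $L$, the loop $f_-$ satisfies

$$z(\omega)\le-c_0<0. \tag{4.7}$$

*Step 3.* For $\xi\in[0,1]$ consider

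$$f_+(j)=a\sin\omega(j+\xi)+\omega b\cos\omega(j+\xi).$$

We show that, after multiplying $b$ by a fixed positive number in this loop, for every small $\omega$ there is a $\xi$ with

$$\operatorname{Im}z(\omega)\ge c_1\omega^2,\qquad c_1>0. \tag{4.8}$$

Let $W(t)=\Phi(a\sin t+\omega b\cos t)$, which has period $\pi$. The discrete form of (4.3) reads

$$-2\operatorname{Im}z(\omega)=D(\xi):=\frac1{P_0}\sum_{j=1}^{P_0}W'(\omega(j+\xi)).$$

The function $D$ has period one and mean zero. It therefore suffices to bound the modulus of its first Fourier coefficient below by a positive multiple of $\omega^2$.

Write $W(t)=\varphi(0)\sin^2t+\omega\varphi'(0)\sin t\cos t+R(t)$. By homogeneity,

$$R(t)=\sin^2t\;\psi(\omega\cot t)=\omega^2\cos^2t\;\chi(\omega^{-1}\tan t),$$

where

$$\psi(y)=\varphi(y)-\varphi(0)-y\varphi'(0),\qquad\chi(s)=\Phi(sa+b)-s^2\varphi(0)-s\varphi'(0).$$

Since $\Psi$ is Lipschitz, $|R''|\le C$, $|\psi(y)|\le Cy^2$, $|\psi'(y)|\le C|y|$ and $|\psi''|\le C$. With $y=\omega\cot t$ we have, almost everywhere,

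$$R''(t)=2\cos2t\;\psi(y)-2y\psi'(y)+\omega^2\psi''(y)/\sin^2t.$$

Thus also $|R''(t)|\le C\omega^2/\sin^2t$.

The function $K(s)=\omega^{-2}R(\omega s)$ therefore satisfies $|K''(s)|\le C/(1+s^2)$ for $|s|\le P_0/2$. It tends to $\chi$ locally uniformly as $\omega\to0$, so $K''\to\chi''$ in the sense of distributions. The common bound shows that $\chi''\in L^1(\mathbb R)$ and allows us to pass to the limit against $e^{-2\pi is}$. The trigonometric part of $W$ does not contribute to the first coefficient of $D$, and an integration by parts gives

$$\frac1{\omega^2}\int_0^1D(\xi)e^{-2\pi i\xi}d\xi=\frac1{2\pi^2i}\int_{-P_0/2}^{P_0/2}K''(s)e^{-2\pi is}ds\;\longrightarrow\;\frac1{2\pi^2i}\int_{\mathbb R}\chi''(s)e^{-2\pi is}ds.$$

Now $\chi''\ne0$, since $\Phi$ is not a quadratic form on the span of $a$ and $b$. Its Fourier transform is thus nonzero at some positive point. Replacing $b$ by $cb$ changes $\chi''(s)$ into $\chi''(s/c)$, so a suitable $c>0$ makes the limit nonzero. This proves (4.8).

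*Step 4.* Put $t_l=2^{l-1}c_1\omega^2$ and choose $L$ with $t_L\ge1$. Then $L\to\infty$ as $\omega\to0$. Join the loops into

$$f=\big(f_+,\;\Lambda f_-,\;\sqrt{t_1}f_1,\;\dots,\;\sqrt{t_L}f_L\big).$$

The loops $f_+$, $f_-$ and $f_l$ are uniformly bounded. By (4.7), we can fix $\Lambda$ independently of $\omega$ so that $f$ has $\operatorname{Re}z(\omega)\le0$. Only the frequencies $\theta_0,\dots,\theta_L$ occur in $f$.

At $\theta_0=\omega$, (4.6) and (4.8) give

$$\operatorname{Im}z\ge\tfrac35c_1\omega^2,\qquad\operatorname{Re}z\le0,\qquad|\hat f|^2+|z|\le C.$$

At $\theta_l$ with $1\le l\le L$, (4.6) and $t_{l+1}=2t_l$ give

$$\operatorname{Im}z\ge t_l/5,\qquad|\hat f|^2+|z|\le Ct_l.$$

For $l=L$ the last bound uses $t_L\ge1$ to absorb the contribution of $\Lambda f_-$. Hence, for any given $\epsilon$, the conditions (4.5) hold once $\omega$ is small enough. Lemma 4.3 completes the proof. ∎

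## 5. Application to conjugate gradient inner iterations.

The main nonlinear example in [3] is the preconditioned conjugate gradient method. Let $Q$ be SPD on $H_0$ and put $T=Q^{-1}A_0$. With $e=A_0^{-1}r$, the result of $n\ge1$ steps from a zero initial iterate is

$$\Psi_n(r)=e-p(T)e,$$

where $p$ minimizes $\|p(T)e\|_{A_0}$ among polynomials of degree at most $n$ with $p(0)=1$.

**Corollary 5.1.** *Suppose that $T$ has more than $n$ distinct eigenvalues. Then $\Psi_n$ is not a gradient. For every sufficiently small $\tau>0$ there is an admissible problem, with $A=A_0^{(N)}$ for some $N$ and with two constraints, on which the algorithm with $\tau\Psi_n^{(N)}$ diverges.*

*Proof.* The map $\Psi_n$ is homogeneous and satisfies (1.3) for $A_0$ with some $\delta<1$ [3]. It is smooth where $Te,\dots,T^ne$ are linearly independent. At any other point the minimal error is zero, and using the same polynomial at nearby points shows that $\Psi_n$ is continuous there.

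Choose $e$ with nonzero components in exactly $n+1$ eigenspaces of $T$. Near this point $p$ depends smoothly on $r$, and Galerkin orthogonality gives

$$(\Psi_n(r),r)=\|e\|_{A_0}^2-\|p(T)e\|_{A_0}^2.$$

Since $p$ is a minimizer, the gradient of $\frac12(\Psi_n(r),r)$ is $e-p(T)^2e$.

If $\Psi_n$ were a gradient, Remark 4.2 would give $p(T)^2e=p(T)e$. Then $p$ would take only the values $0$ and $1$ at the $n+1$ eigenvalues. The orthogonality relation $(A_0p(T)e,Te)=0$ would force all these values to vanish. This is impossible for a polynomial of degree at most $n$ with $p(0)=1$. Theorem 4(a) now applies. ∎

*Remark 5.1.* The corollary holds however accurate $\Psi_n$ is, short of exactness. Under-relaxing the inner solver can therefore turn a convergent algorithm into a divergent one. Under the hypotheses of Theorem 1 this cannot happen, because they are preserved, with a larger $\delta<1$, when $\Psi$ is replaced by $\tau\Psi$. The corollary makes no assertion about the case $\tau=1$, $N=1$, which includes the steepest descent experiment in [3].

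## 6. Application to a Stokes problem.

Consider the Stokes discretization on the unit square in [3, Section 5], on a hierarchy of uniformly refined meshes. Here $A$ is the discrete vector Laplacian, and (1.2) holds with $Q_B=I$ and $\gamma<1$ independent of the mesh size.

Let $D:\mathbb R^n\to H_1$ form linear combinations of the nodal basis functions of all levels. With a suitable normalization,

$$\kappa^{-1}A^{-1}\le DD^T\le A^{-1},$$

where $\kappa$ is independent of the mesh size [4], [17]. The operator $DD^T$ is the usual additive multilevel preconditioner.

We modify it so that coefficients with a small residual receive no correction. Fix $\mu>0$ and set $\Psi(r)=Dc$, where $c$ minimizes

$$\tfrac12|c|^2-(D^Tr,c)+\frac\mu{2n}\Big(\sum_j|c_j|\Big)^2. \tag{6.1}$$

The optimality conditions show that $c$ is obtained by soft thresholding of $D^Tr$, at a level equal to $\mu$ times the mean of the $|c_j|$. For a fixed mesh, $\Psi\to0$ as $\mu\to\infty$, so the condition $\delta<1/3$ fails for large $\mu$.

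**Corollary 6.1.** *For every $\mu>0$, Algorithm 2.1 with this inner solver and $Q_B=I$ satisfies (3.2) with the mesh independent factor*

$$\rho=\max\Big\{\gamma,\;1-\frac1{32\kappa(1+\mu)}\Big\}.$$

*Proof.* By parts (i) and (ii) of Remark 2.1, $\Psi$ is conservative for $A$, and $\Phi(r)$ is minus the minimum of (6.1). Since $(\sum_j|c_j|)^2\le n|c|^2$,

$$\Phi(r)\ge\frac{|D^Tr|^2}{2(1+\mu)}\ge\frac{\|r\|_{A^{-1}}^2}{2\kappa(1+\mu)}.$$

Thus (2.1) holds with $1-\delta=1/(\kappa(1+\mu))$, and Theorem 1 applies. ∎
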